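# A SHORT PROOF OF THE BARAHONA–MAHJOUB FACET CONSTRUCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barahona and Mahjoub showed how a facet of the stable set polytope of a simple graph, under a criticality condition on the edges, gives a facet of the balanced induced subgraph polytope of the graph obtained by building a negative triangle on every edge. We give a shorter proof, in which the comparison of coefficients is replaced by one dimension count. The proof also shows that the condition is necessary. The same count yields their theorems on subdividing an edge and on attaching two triangles. In the latter, the hypothesis on maximal balanced sets can be dropped if the new coefficient is suitably chosen. The proofs apply equally to acyclic induced subgraphs.

*Key words:* Signed graphs, stable set polytope, lifting, facets of polyhedra.

## 1. Introduction

Throughout, graphs are finite and loopless, and parallel edges are allowed. For a graph $G=(V,E)$ and $X\subseteq V$, we write $E(X)$ for the set of edges with both ends in $X$. The set $X$ is stable if $E(X)=\emptyset$.

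In a signed graph each edge is positive or negative. A cycle is frustrated if it has an odd number of negative edges. We call a node set balanced if the subgraph it induces has no frustrated cycle. By a theorem of Harary [6], this means that the negative edges of that subgraph form a cut. Let $\beta(G)$ be the family of balanced sets and $x^W$ the incidence vector of a set $W$. We are concerned with the polytopes

$$P(G)=\operatorname{Conv}\{x^W \mid W\in\beta(G)\},\qquad S(G)=\operatorname{Conv}\{x^W\mid W \text{ is stable}\}.$$

Barahona and Mahjoub [1] gave three constructions of facets of $P(G)$ from known facets: subdividing an edge [1, Theorem 3.1], attaching two triangles [1, Theorem 3.4], and transferring a facet of the stable set polytope [1, Theorem 4.1]. We regard the last as their main theorem. Further lifting procedures appear in [5] for bipartite induced subgraphs and in [4] for independence systems. Fiorini [3] transferred critical facets of the stable set polytope to the linear ordering polytope; see also [2].

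In [1] the first construction is stated without proof. For the other two, a facet containing the given face is introduced, and its coefficients are determined by subtracting pairs of incidence vectors. We know of no shorter published proofs.

In this paper we shall remove that calculation. In all three constructions the face projects onto the whole space of the new variables, in the sense of dimension, and one fibre contains the old facet. The two dimensions add up to that of a facet. For the main theorem this requires one set per edge instead of two, and no auxiliary inequality. The proof, in Section 4, depends only on Section 2. It also gives the converse, which is not in [1].

The constructions, the idea of the validity arguments and the sets we exhibit come from [1]. The dimension count is the familiar one behind the lifting theorems of Padberg [7], Wolsey [8] and Zemel [9]. Our contribution is to see that it suffices here, and to draw the sharper statements that follow. No result of [1] is used.

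We end this section with some notation. For a vector $a$ we write $a(X)=\sum_{u\in X}a_u$. We abbreviate $X\cup\{u\}$ and $X\setminus\{u\}$ to $X+u$ and $X-u$. Given a valid inequality for $P(G)$ (or $S(G)$), a balanced (or stable) set is *tight* if its incidence vector satisfies the inequality with equality. The inequalities $-x(u)\le0$ and $x(u)\le1$, and their positive multiples, are *trivial*.

## 2. A dimension count for $P(G)$

Subsets of balanced sets are balanced. Moreover,

$$\text{a balanced set stays balanced when we add a node joined to it by at most one edge.}\tag{2.1}$$

Both $P(G)$ and $S(G)$ contain the origin and the unit vectors. They are therefore full-dimensional, and a facet determines its inequality up to a positive factor.

Let $ax\le\alpha$ define a facet of either polytope. Then $a\neq0$, and there are $|V|$ tight sets with affinely independent incidence vectors. If the inequality is not a nonnegativity constraint, then each node $u$ lies in a tight set $W$, and comparing $W$ with $W-u$ gives $a_u\ge0$. If the inequality is nontrivial, then each node is also avoided by some tight set.

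Each of our constructions adds a set $N$ of new nodes to $V$. The *trace* of a set $W\subseteq V\cup N$ is $W\cap N$.

**Lemma 2.2.** *Let $G'$ be a signed graph on $V\cup N$. A valid inequality for $P(G')$ with nonzero left-hand side defines a facet if*

(i) *$N$ and all the sets $N-w$, $w\in N$, are traces of tight sets, and*

(ii) *some $|V|$ tight sets with affinely independent incidence vectors have a common trace.*

**Proof.** Let $L$ be the linear space spanned by the differences of incidence vectors of tight sets, and project $L$ to $\mathbb R^N$. By (i) the image contains every unit vector. By (ii) the kernel has dimension at least $|V|-1$. Hence $\dim L\ge |N|+|V|-1$. $\square$

## 3. Subdividing an edge and attaching triangles

In this section $G=(V,E)$ is a signed graph and $ax\le\alpha$ is a nontrivial facet defining inequality of $P(G)$. The case $k=1$ of the first theorem contains [1, Theorem 3.1].

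**Theorem 3.1.** *Let $e$ be an edge of $G$, and set $\delta=\max\{a(X)\mid X\in\beta(G\setminus e)\}-\alpha$. Let $G'$ be obtained by replacing $e$ by a path with a set $N$ of $k\geq1$ new internal nodes. Suppose that the path has an odd number of negative edges if and only if $e$ is negative. Then*

$$ax+\delta\,x(N)\le\alpha+k\delta$$

*defines a facet of $P(G')$.*

**Proof.** Clearly $\delta\ge0$. Let $X\subseteq V$. The set $X\cup N$ is balanced if and only if $X\in\beta(G)$. For a proper subset $T$ of $N$, the set $X\cup T$ is balanced if and only if $X\in\beta(G\setminus e)$. So the maximum of the left-hand side is $\alpha+k\delta$ on the trace $N$, and $\alpha+\delta+|T|\delta$ on the trace $T$. This gives validity and (i). The sets $X\cup N$, with $X$ tight for $ax\le\alpha$, give (ii). $\square$

The next theorem contains [1, Theorem 3.4], which is the case described in its last sentence.

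**Theorem 3.2.** *Let $p,q$ be distinct nodes of $G$, and set*

$$\delta=\alpha-\max\{a(X)\mid X\in\beta(G),\ p,q\notin X\}.$$

*Let $G'$ be obtained by adding the nodes $N=\{v_1,v_2,v_3\}$ and the six negative edges of the triangles $pv_1v_2$ and $qv_2v_3$. Then*

$$ax+\delta\,x(N)\le\alpha+2\delta$$

*defines a facet of $P(G')$. If every maximal balanced set of $G$ meets $\{p,q\}$, then $\delta=\min\{a_p,a_q\}$.*

**Proof.** A balanced set containing $N$ avoids $p$ and $q$, so its value is at most $(\alpha-\delta)+3\delta$. Any other balanced set has value at most $\alpha+2\delta$, because $\delta\ge0$. By (2.1) the following sets are balanced, and they have value $\alpha+2\delta$:

- $X\cup\{v_1,v_3\}$, for every tight set $X$ of $G$;
- $X\cup\{v_2,v_3\}$, for a tight set $X$ avoiding $q$;
- $X\cup\{v_1,v_2\}$, for a tight set $X$ avoiding $p$;
- $X\cup N$, for a set $X$ attaining the maximum that defines $\delta$.

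Thus Lemma 2.2 applies.

For the last assertion, let $a_p\le a_q$. Removing $p$ from a tight set that avoids $q$ shows that $\delta\le a_p$. By hypothesis, any balanced set avoiding $p$ and $q$ can be enlarged by one of them, so $\delta\ge a_p$. $\square$

## 4. Facets of $P(G)$ from the stable set polytope

Let $G=(V,E)$ be a graph, and let $ax\le\alpha$ define a facet of $S(G)$ and not be a nonnegativity constraint. Thus $a\ge0$. For each edge $e=uv$ set $c_e=\min\{a_u,a_v\}$, and call an end of $e$ *light* if its coefficient is $c_e$.

Let $G'$ be obtained from $G$ by adding, for each edge $e$, a new node $w_e$ joined to both ends of $e$. All edges of $G'$ are negative. Set $N=\{w_e\mid e\in E\}$.

**Theorem 4.1.** *The inequality*

$$ax+\sum_{e\in E}c_e\,x(w_e)\le\alpha+c(E)\tag{4.2}$$

*is valid for $P(G')$. It defines a facet if and only if for every edge $e$ there is a set $X_e\subseteq V$ with*

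$$E(X_e)\subseteq\{e\}\quad\text{and}\quad a(X_e)\ge\alpha+c_e.\tag{4.3}$$

**Proof.** For $W\subseteq V\cup N$ let $X=W\cap V$ and $M=\{e\mid w_e\notin W\}$. Then (4.2) reads

$$a(X)\le\alpha+c(M).$$

If $W$ is balanced, it contains no triangle, so $E(X)\subseteq M$. Removing from $X$ a light end of each edge of $M$ leaves a stable set and loses weight at most $c(M)$. This proves validity.

Suppose that (4.3) holds. The sets $S\cup N$, with $S$ a tight stable set, and the sets $X_e\cup(N-w_e)$ are balanced by (2.1). Indeed, each induces at most one edge of $G$, and each of its new nodes has at most one neighbour in it. These sets have value at least $\alpha+c(E)$, so they are tight. By Lemma 2.2, (4.2) defines a facet.

Conversely, suppose that (4.2) defines a facet, and let $e\in E$. Since $a\neq0$, the facet does not lie in the hyperplane $x(w_e)=1$, so some tight set $W$ has $e\in M$. Removing from $X$ a light end of each edge of $M-e$ leaves a set that satisfies (4.3). $\square$

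The amount by which deleting $e$ raises the maximum weight of a stable set is known as the *strength* of $e$; see [2]. It never exceeds $c_e$, so (4.3) says that every edge has strength exactly $c_e$.

We now recover [1, Theorem 4.1]. Let $V_a=\{u\in V\mid a_u\ne0\}$.

**Corollary 4.4.** *Suppose that $E(V_a)$ contains no parallel edges. Suppose also that the ends of each edge of $E(V_a)$ can be named $u,v$ so that some tight stable set $S$ contains $u$ and no other neighbour of $v$. Then (4.2) defines a facet of $P(G')$.*

**Proof.** For $e\in E(V_a)$ take $X_e=S+v$. For any other edge $c_e=0$, and any tight stable set serves as $X_e$. $\square$

The absence of parallel edges is tacit in [1], and it cannot be omitted. If $e\in E(V_a)$ has a parallel edge, then every set $X$ with $E(X)\subseteq\{e\}$ is stable. Hence (4.3) fails, and (4.2) does not define a facet.

## 5. Two examples

Let $G$ be the wheel with rim $C=\{u_1,\dots,u_5\}$ and hub $h$. The inequality $x(C)+2x(h)\le2$ defines a facet of $S(G)$, and $c_e=1$ for all ten edges. The set $\{u_1,u_2,u_4\}$ satisfies (4.3) for the edge $u_1u_2$, and $\{h,u_1\}$ does so for $hu_1$. By symmetry every edge has such a set. Therefore

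$$x(C)+2x(h)+x(N)\le12$$

defines a facet of $P(G')$.

Now let $G$ be the complement of the cycle $u_1u_2\cdots u_7$. The inequality $x(V)\le2$ defines a facet of $S(G)$. Three nodes induce at most one edge of $G$ only when they are consecutive on the cycle, and that edge then has the form $u_iu_{i+2}$, with indices modulo 7. So (4.3) fails for $e=u_1u_4$. The inequality $x(V)+x(N)\le16$ is valid for $P(G')$ but does not define a facet.

## 6. The acyclic case

A node set of a loopless directed graph $D$ is *acyclic* if it induces no directed cycle. Let $Q(D)$ be the convex hull of the incidence vectors of the acyclic sets. The following statement contains the directed versions of the three constructions in [1, Section 6].

**Theorem 6.1.** *Theorems 3.1, 3.2 and 4.1 and Corollary 4.4 hold with $Q$ in place of $P$ and "acyclic" in place of "balanced", provided that*

(a) *in Theorem 3.1, an arc $(u,v)$ is replaced by a directed path from $u$ to $v$;*

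(b) *in Theorem 3.2, the triangles $pv_1v_2$ and $qv_2v_3$ are directed cycles;*

(c) *in Section 4, $G'$ is oriented so that, for each edge $e=uv$, the triangle formed by $e$ and $w_e$ is a directed cycle.*

**Proof.** We used four properties of balanced sets. They are closed under taking subsets. They satisfy (2.1). They contain none of the triangles created by the constructions. Finally, in Theorem 3.1, $X\cup N$ is balanced in $G'$ exactly when $X$ is balanced in $G$, and a proper subset of $N$ lies on no cycle. Under (a)–(c), acyclic sets have the same four properties, so the proofs apply unchanged. $\square$
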